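# A Short Proof of the Quasi-Polynomial-Time Kučera–Gács Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Nandakumar, Akhil S and Tiwari [15] proved a time-bounded form of the Kučera–Gács theorem. For every time-constructible superpolynomial $t$, each infinite binary sequence $X$ reduces in time $t(n)$ to a polynomial-time random sequence $R$, with oracle use $n+o(n)$.

We give a short, self-contained proof. We write the sequence as one real number and obtain $R$ by one infinite binary search. The proof needs no blocks, no clocked universal martingale and no savings account. It lowers the oracle use to $n+3\log n+5$, and the same $R$ and the same reduction meet every such bound $t$ for all large $n$. We also derive the version in which the lower oracle use rate is at most the polynomial-time Kolmogorov complexity rate $\mathcal K_{\mathsf{poly}}(X)$.

## 1 Introduction

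A random sequence can carry an arbitrary message. Kučera [12] and Gács [9] made this precise by proving that any infinite sequence can be computed from a Martin-Löf random one. Gács coded the message in blocks of increasing length, so that $n+O(\sqrt n\log n)$ oracle bits yield $n$ message bits. Merkle and Mihailović [14] recast this method in terms of martingales. Barmpalias and Lewis-Pye [2] reduced the redundancy to $O(\log n)$, and Levin [13] later gave a short proof of that bound (see Barmpalias and Shen [3]). These results do not bound the running time of the reduction.

Doty [7] studied such reductions under resource bounds. Recently, Nandakumar, Akhil S and Tiwari [15, Theorem 2] showed that any time-constructible superpolynomial running time suffices if the oracle need only be polynomial-time random. They build a universal martingale by clocking all machines and repairing those that bet unfairly, and they equip it with a savings account. They then code block by block. In each block they count the extensions on which the martingale gains little, and choose among them by binary search. Their redundancy is $O(\sqrt n\log n)$.

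In this work we show that the search needs to be started only once. We run it on the whole binary tree, with a real number as its target. Its invariant is a single inequality, which shows both that the resulting path is random and that the path determines the target. The decoder needs the target only approximately, so it can ignore all martingales of very small weight. The message itself tells the decoder which martingales remain.

Several ingredients come from earlier work. The additive potential and the search step in Lemma 1 are rescaled versions of those used inside a block in [15, Lemma 4 and Claim 1]. Coding through a distribution function is the idea of arithmetic coding [6], and distribution functions of martingales appear in Brattka, Miller and Nies [5]. The gaps in Lemma 2 resemble the safety margins in Levin's proof [3]. Recording inside a sequence which martingales it is built against is a known device for computable randomness; see Nies, Stephan and Terwijn [16] and Bauwens [4]. We prove everything that we use.

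### 1.1 Our contributions

- **A proof without blocks.** We derive the quasi-polynomial-time Kučera–Gács theorem from two elementary lemmas (Theorem 2).

- **Logarithmic redundancy.** The reduction computes $n$ bits of $X$ from the first $n+3\log n+5$ bits of the polynomial-time random $R$.

- **One oracle for all time bounds.** The construction in [15] produces an $R$ that depends on $t$. Ours produces one $R$ whose decoding time is eventually below each time-constructible superpolynomial $t$. This also holds for the dimension-sensitive version (Theorem 3).

## 2 Preliminaries

### 2.1 Notation

Let $\Sigma=\{0,1\}$. We write $\Sigma^*$ for the finite strings, $\Sigma^\infty$ for the infinite sequences and $\lambda$ for the empty string. Positions are numbered from $1$, so $X\upharpoonright n=X[1]\cdots X[n]$. For $w\in\Sigma^*$, put $0.w=\sum_{i\le|w|}w[i]2^{-i}$. Strings of equal length are ordered lexicographically. Logarithms are to base $2$.

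A function $t:\mathbb N\to[0,\infty)$ is *superpolynomial* if $t(n)=\omega(n^k)$ for every $k$. As in [15], a *quasi-polynomial time bound* is any time-constructible superpolynomial function. There are countably many such bounds, since each is computable. The *oracle use* $u_n$ of a reduction is the largest oracle position queried on input $1^n$.

## 3 Martingales and the Kučera–Gács Theorem

We describe randomness through fair betting strategies.

**Definition 1 (Martingales).** A *martingale* is a map $d:\Sigma^*\to[0,\infty)$ with $d(\lambda)\le1$ and $d(w0)+d(w1)=2d(w)$ for all $w$. It *succeeds* on $R\in\Sigma^\infty$ if it is unbounded on the prefixes of $R$.

The average of $d$ over the strings of any one length is $d(\lambda)$. In particular, $d(w)\le2^{|w|}$.

A sequence is *Martin-Löf random* if no lower semicomputable martingale succeeds on it [8]. We recall the classical theorem for comparison only.

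**Theorem 1 (Kučera [12], Gács [9]).** *Each $X\in\Sigma^\infty$ is computable from some Martin-Löf random sequence with oracle use $n+o(n)$.*

## 4 Quasi-Polynomial-Time Kučera–Gács without Blocks

After the definitions, we combine the polynomial-time martingales into a weighted sum $D$. We then show how to store a real number in a path on which $D$ stays below $1$, and how to store a sequence in a real number.

### 4.1 Polynomial-time randomness

**Definition 2 (Juedes and Lutz [11]; Ambos-Spies, Neis and Terwijn [1]).** A *polynomial-time martingale* is a rational-valued martingale $d$ such that $d(w)$ can be computed exactly in time polynomial in $|w|$. A sequence is *polynomial-time random* if no such martingale succeeds on it.

**Definition 3 (Doty [7]).** We write $X\le_{t(n)}R$ via $M$ if $M^R(1^n)$ outputs $X\upharpoonright n$ for every $n$, and takes at most $t(n)$ steps for all large $n$.

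Time bounds are read asymptotically, as in [15], where the analysis gives $O(t(n))$. Such a convention is necessary, because $t(n)$ may be less than $n$ for finitely many $n$.

### 4.2 A weighted sum of martingales

Fix a list $d_1,d_2,\dots$ of all polynomial-time martingales, and a polynomial-time machine $P_k$ for each $d_k$. The list need not be effective.

Call the numbers $2,4,8,\dots$ *slots*. The slot $2^j$ *names* the $e$-th Turing machine in a standard enumeration, where $2^e$ is the largest power of two dividing $j$. Thus each machine is named by infinitely many slots.

**Definition 4.** A *schedule* is a sequence of slots $a_1<a_2<\cdots$ in which $a_k$ names $P_k$. Its martingale is
$$D=\sum_{k\ge1}16^{-a_k}d_k .$$

For every $i\ge1$, the geometric series gives
$$\sum_{k:\,a_k\ge i}16^{-a_k}\le\tfrac{16}{15}\,16^{-i}<8^{-i}. \tag{1}$$
Since $d_k(w)\le 2^{|w|}$, the sum $D$ converges. It is a martingale with $D(\lambda)<1/8$. We will never need to compute it.

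### 4.3 One search is enough

For a martingale $d$, define its distribution function by
$$F_d(w)=2^{-|w|}\sum_{|v|=|w|,\ v<w}d(v).$$
This is linear in $d$ and lies in $[0,1]$. The martingale identity gives
$$F_d(\lambda)=0,\qquad F_d(w0)=F_d(w),\qquad F_d(w1)=F_d(w)+2^{-|w|-1}d(w0). \tag{2}$$
Hence $F_d(w)$ can be computed with at most $|w|$ evaluations of $d$.

**Lemma 1.** *Let $D$ be a martingale, let $G(w)=0.w-F_D(w)$, and let $0\le x<1-D(\lambda)$. There is an $R\in\Sigma^\infty$ such that every prefix $w$ of $R$ satisfies*
$$0\;\le\;x-G(w)\;<\;2^{-|w|}\bigl(1-D(w)\bigr). \tag{3}$$

*Proof.* Write $\nu(w)=2^{-|w|}(1-D(w))$, which may be negative. By the martingale identity and (2),
$$\nu(w)=\nu(w0)+\nu(w1),\qquad G(w0)=G(w),\qquad G(w1)=G(w)+\nu(w0).$$
The empty string satisfies (3). Suppose that $w$ does. If $x-G(w)<\nu(w0)$, then $w0$ satisfies (3). Otherwise $\nu(w0)\le x-G(w)<\nu(w)$, and subtracting $\nu(w0)$ shows that $w1$ satisfies (3). ∎

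The right side of (3) is positive, so $D$ stays below $1$ along $R$. It is also at most $2^{-|w|}$, so $G(w)$ approximates $x$ to within $2^{-|w|}$.

Approximations to a real need not reveal its binary digits, since $0.0111\ldots=0.1000\ldots$. Dividing the $j$-th digit by $j$ removes this difficulty.

**Lemma 2.** *For $Y\in\Sigma^\infty$ and $i\ge1$, put*
$$x=\sum_{j\ge1}\frac{Y[j]}{j2^j},\qquad \varepsilon_i=\frac1{i(i+1)2^{i+1}},\qquad \theta_i=\sum_{j<i}\frac{Y[j]}{j2^j}+\frac1{i2^i}-\varepsilon_i .$$
*If $|z-x|<\varepsilon_i$, then $Y[i]=1$ if and only if $z>\theta_i$.*

*Proof.* If $Y[i]=1$, then $x\ge\theta_i+\varepsilon_i$. If $Y[i]=0$, the terms of $x$ with $j\ge i$ sum to at most $\frac1{(i+1)2^i}=\frac1{i2^i}-2\varepsilon_i$, so $x\le\theta_i-\varepsilon_i$. ∎

### 4.4 The quasi-polynomial-time Kučera–Gács theorem

Taking $\mathcal T$ below to be the set of all quasi-polynomial time bounds gives [15, Theorem 2].

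**Theorem 2.** *Let $\mathcal T=\{t_1,t_2,\dots\}$ be a countable set of superpolynomial functions. For every $X\in\Sigma^\infty$ there are a polynomial-time random $R$ and an oracle machine $M$ such that $X\le_{t(n)}R$ via $M$ for every $t\in\mathcal T$. The oracle use satisfies $u_n\le n+3\log n+5$ for all $n\ge1$.*

*Proof.* The construction works for any schedule. We choose the schedule at the end, to meet the time bounds.

#### 4.4.1 Encoding

Form a sequence $Y$ by putting $1$ in the slots $a_1,a_2,\dots$, putting $0$ in the other slots, and filling the remaining positions with the bits of $X$ in order. Let $x$ be the real that Lemma 2 assigns to $Y$, and let $D$ be the martingale of the schedule. Then
$$0\le x\le\sum_{j\ge1}\frac1{j2^j}=\ln2<\frac78<1-D(\lambda),$$
so Lemma 1 provides a sequence $R$.

By (3), every prefix $w$ of $R$ has $D(w)<1$, and hence $d_k(w)<16^{a_k}$ for all $k$. Therefore $R$ is polynomial-time random.

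#### 4.4.2 Decoding

The machine $M$ recovers one bit of $Y$ per round. At the start of round $i$ it knows $Y\upharpoonright(i-1)$. From this it finds $\theta_i$, the slots $a_k<i$, and the machines $P_k$ that they name.

> **Algorithm 1.** Round $i$ of $M$.
>
> 1. Read $w\gets R\upharpoonright\lceil\log(1/\varepsilon_i)\rceil$.
> 2. Using (2), compute $z\gets 0.w-\sum_{k:\,a_k<i}16^{-a_k}F_{d_k}(w)$.
> 3. Set $Y[i]\gets1$ if $z>\theta_i$, and $Y[i]\gets0$ otherwise.

On input $1^n$, the machine stops once it has decoded $n$ positions that are not slots, and it outputs the bits in those positions.

We check that round $i$ is correct. By (3),
$$0\le x-G(w)<2^{-|w|}\le\varepsilon_i .$$
By (1) and the inequality $2i(i+1)\le4^i$,
$$0\le z-G(w)=\sum_{k:\,a_k\ge i}16^{-a_k}F_{d_k}(w)<8^{-i}\le\varepsilon_i .$$
So $|z-x|<\varepsilon_i$, and step 3 is correct by Lemma 2. Thus $M^R(1^n)=X\upharpoonright n$.

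**Redundancy.** Let $N$ be the last round on input $1^n$. No odd position is a slot, so $N\le2n-1$. There are $\lfloor\log N\rfloor$ slots up to $N$, so $N\le n+\log n+1$. Therefore
$$u_n=\lceil\log(1/\varepsilon_N)\rceil\le N+2+\log(4n^2)\le n+3\log n+5 .$$

**Time complexity.** Fix $k\ge1$ and suppose that $2n\le a_{k+1}$. On input $1^n$, the machine $M$ then simulates only $P_1,\dots,P_k$. Each of its fewer than $2n$ rounds makes $O(kn)$ calls to these machines, on strings of length $O(n)$. It then adds $O(kn)$ rationals of polynomial length and makes one comparison. The weights it uses have $O(n)$ bits, since their slots are below $2n$. So the running time is bounded by a polynomial $p_k(n)$ that depends only on $P_1,\dots,P_k$, and *not on the schedule*.

Now choose the schedule. For $k=1,2,\dots$, let $a_k$ be a slot naming $P_k$ that exceeds the earlier choices and is so large that
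$$p_k(n)\le t_j(n)\qquad\text{whenever } j\le k\text{ and }2n>a_k .$$
This is possible because $t_1,\dots,t_k$ are superpolynomial. Given $j$ and any $n$ with $2n>a_j$, take the $k\ge j$ for which $a_k<2n\le a_{k+1}$. Then $M^R(1^n)$ halts within $p_k(n)\le t_j(n)$ steps. ∎

## 5 $\mathcal K_{\mathsf{poly}}$ and Oracle Use

The dimension-sensitive theorem [15, Theorem 7] follows by compressing $X$ before applying Theorem 2. As in Ryabko [17], we concatenate short programs for widely spaced prefixes. As in [15], we put some uncompressed bits before each program to keep the decoding fast. We include the argument to show that one oracle again serves all time bounds.

**Definition 5 (Hitchcock and Vinodchandran [10]).** Let $K^q(w)$ be the least length of a program that makes a fixed universal prefix-free machine print $w$ within $q(|w|)$ steps. With $q$ ranging over polynomials, put
$$\mathcal K_{\mathsf{poly}}(X)=\inf_q\ \liminf_{n\to\infty}\frac{K^q(X\upharpoonright n)}n .$$

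**Theorem 3.** *For every $X\in\Sigma^\infty$ there are a polynomial-time random $R$ and an oracle machine $M'$ such that $X\le_{t(n)}R$ via $M'$ for every quasi-polynomial time bound $t$, and $\liminf_n u_n/n\le\mathcal K_{\mathsf{poly}}(X)$.*

*Proof.* List the quasi-polynomial time bounds as $t_1,t_2,\dots$, and put $s=\mathcal K_{\mathsf{poly}}(X)$. By Theorem 2 we may assume $s\le1$. Choose nondecreasing polynomials $q_1\le q_2\le\cdots$ such that, for each $k$, infinitely many $n$ satisfy $K^{q_k}(X\upharpoonright n)\le(s+1/k)n$. We will select such lengths $n_1<n_2<\cdots$, with witnessing programs $\pi_k$.

Let $Z=Z_1Z_2\cdots$, where $Z_k$ consists of the following parts:

- the first $\lceil\sqrt{n_k}\rceil$ bits of $X$, each preceded by a $0$;
- a single $1$;
- a self-delimiting code for $|\pi_k|$ of length $O(\log n_k)$, followed by $\pi_k$.

We require that $|Z_1\cdots Z_{k-1}|\le\sqrt{n_k}$.

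To compute $X\upharpoonright n$, read $Z$ from the left and run each program encountered. Stop as soon as an uncompressed part or the output of a program has supplied $n$ bits. For $n=n_k$, this reads at most $(s+1/k)n_k+O(\sqrt{n_k})$ bits.

For a general large $n$, let $k$ be the largest index with $n_k<n^2$. The procedure stops before reaching $\pi_{k+1}$, having read $O(n^2)$ bits. It runs at most $k<n^2$ programs, each for at most $q_k(n^2)$ steps. Its time is therefore bounded by a polynomial $r_k(n)$ that depends only on $q_k$. We take $n_k$ so large that also $r_k(n)\le t_j(n)/2$ whenever $j\le k$ and $n^2>n_k$.

Now apply Theorem 2 to $Z$ and the superpolynomial functions
$$t'_j(m)=\min\{t_j(n)/n^4: n\ge1,\ n^3\ge m\},$$
obtaining $R$ and $M$. Let $M'$ follow the procedure above, computing each required bit $Z[m]$ by a call to $M^R(1^m)$.

Fix $j$. For large $n$ there are at most $n^3$ calls, all with $m\le n^3$, and each costs $O(t_j(n)/n^4)$ steps. The total time is at most $t_j(n)/2+O(t_j(n)/n)$, which is eventually below $t_j(n)$. Finally, the use bound in Theorem 2 gives $u_{n_k}\le(s+1/k)n_k+O(\sqrt{n_k})$. Hence $\liminf_n u_n/n\le s$. ∎

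## 6 Open Problems

- The degrees of the polynomials $p_k$ are not bounded, so our proof does not answer a question from [15]: is every sequence polynomial-time reducible to a polynomial-time random?
- What is the least constant that can replace $3$ in the redundancy $3\log n+O(1)$ of Theorem 2?
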